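# Exact Recovery of One Cluster from One Seed When the Rest of the Graph Is Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single cluster problem asks for the community $C$ containing a given seed vertex in a graph on $n$ vertices. Lai and Mckenzie gave an exact recovery guarantee for stochastic block models with boundedly many clusters, internal degree above $\sqrt n$ and far smaller external degree. We assume only that the edges touching $C$ are random. An adversary chooses all other edges, and may also add edges inside $C$ and delete edges leaving it. We give a polynomial time algorithm that recovers $C$ exactly, down to the sharp threshold of this model, which lies at logarithmic degree. We then let $k=n/|C|$ grow freely. For sparse graphs with a fixed ratio of internal to external density, we determine the limit of the optimal success probability. It is an explicit function $\psi$ of $k\ln k/\Gamma$, where $\Gamma$ is a large deviation exponent, and it vanishes once $k\ln k\ge\Gamma$. In particular, at logarithmic degree above the threshold, exact recovery is possible if and only if $k=o(\ln n/\ln\ln n)$.

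## 1. Introduction

Community detection looks for groups of vertices in a graph $G=(V,E)$ that are densely joined among themselves and sparsely joined to everything else. Often only one group is wanted, namely the cluster $C$ of a seed vertex $v$. Lai and Mckenzie [15] treated this as a sparse recovery problem. Their algorithm, Single Cluster Pursuit (SCP), first trims $V$ to a set close to $C$ and then removes the remaining errors. Their main theorem states that SCP finds $C$ exactly in a stochastic block model (SBM) with $k$ clusters, internal edge probability $p$ and external edge probability $q$.

That guarantee is limited in three ways:

1. It needs $p\gg n^{-1/2}$ and $q/p=O(n^{-1/2})$.
2. It needs $k$ to be bounded.
3. It prescribes a distribution for the whole graph, although only one cluster is sought.

Known global methods remove the first two limitations, provided that one keeps the third. Here we remove all three. We assume nothing about the graph outside $C$, which may even be chosen after the edges touching $C$ have been seen.

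Write $m=|C|$, $k=n/m$, $a=mp$ and $b=mq$. The answer is governed by two exponents $\Lambda$ and $\Gamma$, defined in §3.3. Both are proportional to $a$ when $p/q$ is fixed. Our contributions are as follows.

1. A polynomial time algorithm that recovers $C$ exactly whenever
$$q\le(1-\epsilon)p,\qquad \Lambda\ge(1+\epsilon)\ln n,\qquad k\min(b,\sqrt b)=o(a).$$
See Theorem 4.3. This covers both cases of the theorem in [15].
2. A procedure that turns any almost correct estimate of $C$ into $C$ itself under the first two conditions, for every $k$. The estimate may depend arbitrarily on the graph. See Theorem 4.2.
3. The limit of the optimal success probability when $p/q$ is fixed and $a=m^{o(1)}$. It is $0$ if $\Lambda\le(1-\epsilon)\ln m$, so the constant in the first result is sharp. It is $\psi(\lim k\ln k/\Gamma)$ if $\Lambda\ge(1+\epsilon)\ln m$. See Theorem 7.1.

Earlier work is discussed in §2, and §3 sets up the model. The algorithm is analyzed in §4. In §5 we show that candidate clusters cannot overlap much, and in §6 we show that the adversary can realize the overlap that remains. These bounds are combined in §7. Running time and open cases are discussed in §8.

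## 2. Related Work

We start from the following statement.

**Theorem 2.1** ([15, Theorem 8.2]). *Consider the SBM with $k=O(1)$ equal clusters. SCP recovers the cluster of the seed with probability $1-o(1)$ in each of these cases:*

1. *$q=Q/n$ and $p=P\ln n/(\sqrt n\ln\ln n)$, with constants $Q$ and $P>979$;*
2. *$q=Q\ln n/n$ and $p=P\ln n/\sqrt n$, with $P,Q\to\infty$ and $Q/P<1/979$.*

The sequel [16] gives almost exact recovery from a set of seeds, for bounded $k$ and a vanishing ratio of external to internal degree. Ha, Fountoulakis and Mahoney [12] study a local model in which the graph outside $C$ is unspecified. They require $mp^2\gtrsim\ln m$, and they exclude false positives only for clusters of bounded size and a favorable seed.

Sharp thresholds are known when the whole graph is modeled. In the SBM at logarithmic degree, the threshold is $(\sqrt a-\sqrt b)^2=\ln n$ [1, 2]. It is attained efficiently for $k=o(\ln n)$ [3], and under monotone changes for fixed $k$ [20]. If every pair not contained in $C$ is an edge with probability $q$, and $k$ is fixed, the threshold is $\Lambda=\ln n$ [13]. Our results show that this last threshold survives an arbitrary graph outside $C$. The outlier models of [5, 18] allow corrupted edges into the clusters, but limit the number of corrupted vertices.

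Our adversary is modeled on that of Feige and Kilian [8], who found independent sets of linear size at essentially optimal density. Later work on that model has largely concerned cliques and independent sets [19, 4, 11]. For cliques, Steinhardt [21] placed the threshold for recovery from a random seed between $\sqrt n$ and $\sqrt{n\ln n}$.

For sparse communities, the closest results we know are approximate and concern a directed model. Charikar, Steinhardt and Valiant [6] recover most of $C$ efficiently when $(a-b)^2/a\gg k^2\ln k$. Steinhardt, Charikar and Valiant [22] do so inefficiently when $(a-b)^2/a\gg k\ln k$, and they conjecture that this is tight. In our model we obtain exact recovery, prove that the scale $k\ln k$ is necessary, and find the constant and the whole transition curve.

Several ideas below are borrowed. The exchange argument in Theorem 4.1 follows McKenzie, Mehta and Trevisan [19], and uses Grothendieck's inequality as in [10]. Deleting points according to an eigenvector comes from robust statistics [7]. The plan of §5, which counts nearly disjoint candidates, appears in [21, 22, 4], and the counting inequality is Johnson's [14]. The plan of §6, which hides $C$ in a symmetric family of overlapping clusters, is Steinhardt's [21].

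## 3. Preliminaries on Graph Theory

### 3.1 Notation and the Laplacian

Let $V=[n]$ and let $A$ be the adjacency matrix of $G$. For disjoint sets $S,T$, let $e(S,T)$ count the edges between them. The Laplacian $L_U$ of the induced graph $G[U]$ is defined by
$$y^\top L_Uy=\sum_{uw\in E(G[U])}(y_u-y_w)^2 .$$
We write $J$ for an all-ones matrix, $\|\cdot\|$ for the Euclidean or spectral norm, and $|Y|_1=\sum_{u,w}|Y_{uw}|$. A *$z$-random subset* contains each element independently with probability $z$. An event holds *with high probability* (whp) if its probability tends to $1$.

### 3.2 The Single Cluster Model

**Definition 3.1.** Let $n\ge2m$ and $0<q<p\le1$. An instance of $\mathcal S(n,m,p,q)$ is generated from an unknown set $C\subset V$ of size $m$ as follows.

1. A graph $G^0$ is drawn with independent edges. The edge probability is $p$ inside $C$, $q$ between $C$ and $C^c$, and $0$ inside $C^c$.
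2. A possibly randomized adversary sees $C$ and $G^0$. It produces $G$ by adding edges inside $C$, deleting edges between $C$ and $C^c$, and choosing $G[C^c]$ freely.
3. A seed $v$ is drawn uniformly from $C$.

An estimator receives $G$, $v$ and the parameters. We denote by $\mathcal P=\mathcal P(n,m,p,q)$ the supremum, over randomized estimators, of the smallest probability of returning exactly $C$, over all sets $C$ and all adversaries.

**Remark 3.2.** The SBM is a special case. A prescribed seed in the SBM becomes a uniform one after the vertices are relabeled at random. The model also contains every graph with independent edge probabilities at least $p$ inside $C$ and at most $q$ across its boundary, so only bounds on these probabilities need be known.

Moreover, $\mathcal P$ is nonincreasing in $n$. Indeed, adding isolated vertices to an instance gives a legal instance with larger $n$.

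### 3.3 Two Exponents and a Curve

Put $I_x(t)=t\ln(t/x)-t+x$. For a binomial variable with mean $x$, Chernoff's inequality bounds the tail beyond $t$, on either side of $x$, by $e^{-I_x(t)}$. Define
$$t_0=\frac{a-b}{\ln(a/b)},\qquad \Lambda=I_a(t_0)=I_b(t_0).$$
Then $b<t_0\le(a+b)/2$. Since $\min_t(I_a(t)+I_b(t))=(\sqrt a-\sqrt b)^2$, we have
$$\tfrac12(\sqrt a-\sqrt b)^2\le\Lambda\le a.\tag{3.1}$$

The function $I_b-2I_a$ is strictly concave, is positive at $a$, and tends to $-\infty$. So it has a unique zero $t_1>a$. Define
$$\Gamma=I_a(t_1)=\tfrac12I_b(t_1).$$
The four quantities $t_0,t_1,\Lambda,\Gamma$ are homogeneous of degree one in $(a,b)$.

For $0<x\le1$, let
$$\Phi(x)=\max_{j\in\{1,2,\dots\}}\big(2jx-j(j+1)x^2\big).$$
The maximum is attained at $j=\lfloor1/x\rfloor$, and $\Phi(1/j)=1-1/j$. Hence $\Phi$ is a continuous, strictly decreasing bijection from $(0,1]$ to $[0,1)$. Let $\psi$ be its inverse, extended by zero on $[1,\infty]$. Then $\psi$ is continuous, $\psi(0)=1$, and
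$$\psi(\xi)=\frac{1+\sqrt{1-\frac{j+1}{j}\,\xi}}{j+1}\qquad\text{for }1-\frac1j\le\xi\le1-\frac1{j+1}.$$

### 3.4 Degrees and Eigenvalues

Our basic hypothesis is that, for some fixed $\epsilon\in(0,1)$,
$$q\le(1-\epsilon)p\qquad\text{and}\qquad\Lambda\ge(1+\epsilon)\ln n.\tag{H}$$
By (3.1), this implies $a\ge\ln n$. Let $A^0$ be the adjacency matrix of $G^0$, let $A^0_C$ be that of $G^0[C]$, and put $W=A^0_C-pJ$.

**Lemma 3.3.** *Assume (H). There is a constant $\gamma=\gamma(\epsilon)>0$, with $t_0+6\gamma a\le a$, such that whp $G^0$ has the following properties.*

1. *Every vertex of $C$ has at least $t_0+5\gamma a$ neighbors in $C$.*
2. *Every vertex outside $C$ has at most $t_0$ neighbors in $C$.*
3. *$\|W\|=O(\sqrt a)$.*
4. *Every nonempty $T\subset C$ with $|T|\le\gamma m$ satisfies $e(T,C\setminus T)>t_0|T|$.*

*Properties 2 and 4 then hold in $G$ as well.*

*Proof.* We have $I_a(t)=aI_1(t/a)$ and $t_0/a\le1-\epsilon/2$. The function $I_1$ is uniformly continuous on $[0,1]$ and bounded away from zero on $[0,1-\epsilon/2]$. For small enough $\gamma$, it follows that $I_a(t_0+6\gamma a)\ge(1+\epsilon/2)\ln n$.

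A vertex of $C$ has $\mathrm{Bin}(m-1,p)$ neighbors in $C$, which dominates $\mathrm{Bin}(m,p)-1$. An outside vertex has $\mathrm{Bin}(m,q)$ neighbors in $C$. Chernoff's inequality and a union bound give properties 1 and 2.

By [17, Theorem 5.2], the adjacency matrix of an Erdős–Rényi graph with $mp\ge\ln m$ is whp within $O(\sqrt{mp})$ of its mean in spectral norm. This gives property 3. Finally,
$$e(T,C\setminus T)\ge(t_0+5\gamma a)|T|-\mathbf 1_T^\top A^0_C\mathbf 1_T\ge(t_0+5\gamma a-p|T|-\|W\|)|T|>t_0|T|.\qquad\square$$

## 4. Exact Recovery for Graphs from $\mathcal S(n,m,p,q)$

As in SCP, we first trim $V$ to a set close to $C$. Put $\theta=(p+q)/2$ and consider the semidefinite program
$$\max\ \langle A-\theta J,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{uu}=1,\quad X_{uw}\ge0\quad(u,w\in V).\tag{4.1}$$

**Theorem 4.1.** *Assume (H) and $k\min(b,\sqrt b)=o(a)$. Let $X$ be feasible for (4.1), with value within $1$ of the optimum, and chosen without reference to $v$. Put $\Omega=\{u:X_{uv}>1/2\}$. Then whp $|\Omega\triangle C|=o(m)$.*

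*Proof.* Let $N$ be the $C\times C^c$ block of $A^0-qJ$, and let $\|N\|_{\infty\to1}$ be the maximum of $x^\top Ny$ over sign vectors $x,y$.

If $b\ge1$, Bernstein's inequality gives $\mathbb P(x^\top Ny>3n\sqrt b)\le e^{-9n/4}$ for each of the $2^n$ pairs $x,y$. If $b<1$, we use $\mathbb E|N|_1\le2nb$ and Markov's inequality. In both cases, whp $\|N\|_{\infty\to1}=o(ma)$.

Let $X^\circ$ be the block diagonal matrix equal to $J$ on $C\times C$ and to $X$ on $C^c\times C^c$. It is feasible. The matrix $Y=X^\circ-X$ is nonnegative inside $C$, nonpositive across the cut, and zero elsewhere. So the adversary can only increase $\langle A,Y\rangle$, and
$$1\ge\langle A-\theta J,Y\rangle\ge\langle A^0-\theta J,Y\rangle=\frac{p-q}{2}|Y|_1+\langle W,J-X_{C,C}\rangle-2\langle N,X_{C,C^c}\rangle .$$

The matrices $J$ and $X_{C,C}$ are positive semidefinite with trace $m$. Thus the middle term has absolute value at most $2m\|W\|=o(ma)$. Since $X$ is a Gram matrix of unit vectors, Grothendieck's inequality gives $|\langle N,X_{C,C^c}\rangle|\le2\|N\|_{\infty\to1}=o(ma)$. As $p-q\ge\epsilon p$, we conclude that $|Y|_1=o(m^2)$.

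Every $u\in\Omega\triangle C$ has $|Y_{uv}|\ge1/2$. The mean of $|\Omega\triangle C|$ over the seed is therefore at most $2|Y|_1/m=o(m)$. Markov's inequality completes the proof. $\square$

A vote by neighbors in $\Omega$ cannot correct the remaining errors, because the adversary may join every outside vertex to all of $\Omega\setminus C$. We therefore remove all false positives first, and only then restore the missing vertices.

> **Algorithm 1: Trim, Filter, Grow**
>
> **Input:** $A$, the seed $v$, the parameters $m,p,q$, and $\gamma$ from Lemma 3.3.
>
> (1) **Trimming.** Compute $\Omega$ as in Theorem 4.1 and set $U=\Omega$.
>
> (2) **Filtering.** While some unit vector $y\in\mathbb R^U$ satisfies $y\perp\mathbf 1$ and $y^\top L_Uy<t_0+\gamma a$, choose such a $y$. Delete one vertex from $U$, picking $u$ with probability $y_u^2$.
>
> (3) **Growing.** While some vertex outside $U$ has more than $t_0$ neighbors in $U$, add it to $U$.
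>
> **Output:** $U$.

**Theorem 4.2.** *Assume (H), and let $\nu=o(m)$. Suppose that $G^0$ has the properties in Lemma 3.3. From any set $\Omega$ with $|\Omega\triangle C|\le\nu$, steps (2) and (3) return $C$ with probability $1-o(1)$, uniformly in $G$ and $\Omega$.*

*Proof.* We may assume $\nu\ge1$. Put $R=\lceil\sqrt{\nu m}\rceil$, so that $\nu=o(R)$ and $R=o(m)$.

*The filter stops early.* During the first $R$ deletions, the set $D=C\setminus U$ has size at most $2R$. Call $w\in C$ *damaged* if it has more than $\gamma a$ neighbors in $D$ in the graph $G^0$. We have $A^0_C\mathbf 1_D=p|D|\mathbf 1+W\mathbf 1_D$ and $p|D|\le\gamma a/2$. The number of damaged vertices is therefore at most
$$\frac{\|W\|^2|D|}{(\gamma a/2)^2}=O(R/a)=o(R).$$
Call a vertex *bad* if it is damaged or lies in $\Omega\setminus C$. Since $D$ only grows, bad vertices stay bad. So only $o(R)$ of the first $R$ deletions can remove a bad vertex.

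Let $y$ be the vector used in one of these deletions. Let $\beta$ be the sum of $y_u^2$ over bad vertices, and let $y'$ be the restriction of $y$ to $U\cap C$. As $y\perp\mathbf 1$, Cauchy–Schwarz gives $(\mathbf 1^\top y')^2\le|U\setminus C|\le\nu$. Every undamaged vertex of $U\cap C$ has degree at least $t_0+4\gamma a$ in $G^0[U\cap C]$, which is a subgraph of $G[U]$. Consequently
$$t_0+\gamma a>y^\top L_Uy\ge(t_0+4\gamma a)(1-\beta)-p\nu-\|W\|.$$
For large $n$ we have $p\nu+\|W\|\le\gamma a$. Since $t_0+4\gamma a\le a$, this gives $\beta\ge2\gamma$.

Thus each of these deletions removes a bad vertex with conditional probability at least $2\gamma$. If $\tau$ is the total number of deletions, then $2\gamma\,\mathbb E\min(\tau,R)=o(R)$. Hence whp $\tau<R$, which we now assume.

*The filter leaves a subset of $C$.* Suppose that $T=U\setminus C$ is nonempty when the filter stops, and put $y=\mathbf 1_T-(|T|/|U|)\mathbf 1$. Then $y\perp\mathbf 1$, and property 2 gives
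$$\frac{y^\top L_Uy}{\|y\|^2}=\frac{e(T,U\cap C)}{|T|(1-|T|/|U|)}\le(1+o(1))t_0<t_0+\gamma a .$$
This contradicts the stopping rule.

*Growing restores $C$.* By property 2, step (3) never adds an outside vertex. If $D=C\setminus U$ is nonempty, then $|D|\le2R\le\gamma m$. By property 4, some vertex of $D$ has more than $t_0$ neighbors in $U$. So step (3) ends with $U=C$. $\square$

We can now state the first main result.

**Theorem 4.3.** *Fix $\epsilon\in(0,1)$ and suppose that*
$$q\le(1-\epsilon)p,\qquad\Lambda\ge(1+\epsilon)\ln n,\qquad k\min(b,\sqrt b)=o(a).$$
*Then Algorithm 1 returns exactly $C$ with probability $1-o(1)$, uniformly over all adversaries in $\mathcal S(n,m,p,q)$. It runs in polynomial time.*

*Proof.* Combine Lemma 3.3 with Theorems 4.1 and 4.2. The required properties of the graph concern only $G^0$. The bounds over the seed and the algorithm's coins do not depend on the adversary. The running time is checked in §8.1. $\square$

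**Remark 4.4.** In both cases of Theorem 2.1 we have $k=O(1)$, $q=o(p)$ and $a\gg\sqrt n$. By (3.1) and Remark 3.2, Theorem 4.3 applies. It also applies at logarithmic degree with $p/q$ fixed and $k=o(\sqrt{\ln n})$, where almost every edge at a vertex of $C$ may leave $C$. If $kq=o(p)$, it allows $k$ to be a power of $n$.

## 5. Intersection Properties of Plausible Clusters

Throughout §5 and §6 we assume that $p/q>1$ is fixed and that
$$a=m^{o(1)},\qquad\Lambda\ge(1+\epsilon)\ln m,\qquad\frac{k\ln k}{\Gamma}\to\xi\in(0,\infty).\tag{5.1}$$
Then $a\ge\ln m$, $a\asymp k\ln k$ and $n=m^{1+o(1)}$. In particular, (H) holds with a smaller $\epsilon$.

We need one tail estimate. Let $\sigma>0$ and $t/a>1$ be constants, and take integers $s\sim\sigma m\ln k/\Gamma$ and $h\sim st/m$. Then
$$\mathbb P(\mathrm{Bin}(s,p)\ge h)=k^{-\sigma I_a(t)/\Gamma+o(1)},\qquad\mathbb P(\mathrm{Bin}(s,q)\ge h)=k^{-\sigma I_b(t)/\Gamma+o(1)}.\tag{5.2}$$
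Indeed, $h\asymp\ln k$, $h^2/s\to0$ and $sp^2\to0$, so Stirling's formula gives these values for the point probabilities at $h$. Later point probabilities decay with ratio at most $a/t+o(1)<1$. For the same reason, (5.2) remains true if each tail is weighted by the square of the variable.

Now fix $\sigma>1$ and put $s=\lceil\sigma m\ln k/\Gamma\rceil\asymp m/k$. The solution $t>a$ of $\sigma I_a(t)=\Gamma$ lies below $t_1$, so it satisfies $I_b(t)>2I_a(t)$. Decreasing it slightly, we obtain a constant $t/a>1$ with
$$\sigma I_a(t)<\Gamma,\qquad\sigma I_b(t)>2\Gamma.\tag{5.3}$$
Put $h=\lceil st/m\rceil$ and $g=m(\ln k)^2/k$.

**Definition 5.1.** A set $C'$ of size $m$ is *plausible* in $G$ if it has the following properties.

- **(P1)** Properties 2 and 4 of Lemma 3.3 hold with $C'$ in place of $C$.
- **(P2)** Let $S\subseteq C'$ and $T\subseteq V$ satisfy $|S|\ge g$ and $\gamma m\le|T|\le m$. If $T\subseteq C'\setminus S$, then $e(S,T)>\theta|S||T|$. If $T\cap C'=\emptyset$, then $e(S,T)\le\theta|S||T|$.
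- **(P3)** For every $S\subset C'$ of size $s$, the vertices with at least $h$ neighbors in $S$ include more than $2g$ vertices of $C'$ and at most $g$ other vertices.

**Lemma 5.2.** *Whp, $C$ is plausible for every choice of the adversary.*

*Proof.* The adversary's moves preserve all three properties, so we may work in $G^0$. Lemma 3.3 gives (P1).

A given pair $S,T$ violates (P2) with probability at most $\exp(-\Omega(ag))=\exp(-\Omega(m\ln^3k))$. There are at most $2^m(ek)^m$ pairs.

For (P3), fix $S$. By (5.2) and (5.3), the count in $C\setminus S$ is binomial with mean $mk^{-1+\Omega(1)}\gg g$. The count outside $C$ is binomial with mean at most $nk^{-2}=o(g)$. By Chernoff's inequality, $S$ violates (P3) with probability at most $2e^{-g}$. The number of sets $S$ is at most $(em/s)^s=e^{o(g)}$. $\square$

**Lemma 5.3.** *In any graph, two distinct plausible sets share fewer than $s$ vertices.*

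*Proof.* Let $C'$ and $C''$ be the two sets. Put $S=C'\cap C''$ and $T=C''\setminus C'\ne\emptyset$.

If $|T|\le\gamma m$, then (P1) for $C''$ gives $e(T,S)>t_0|T|$, while (P1) for $C'$ gives $e(T,S)\le t_0|T|$. So $|T|>\gamma m$. Applying (P2) to both sets now shows that $|S|<g$.

Suppose that $S$ contains a set $S_0$ of size $s$. More than $2g$ vertices of $C''$ have at least $h$ neighbors in $S_0$. More than $g$ of them lie outside $C'$, which contradicts (P3) for $C'$. $\square$

**Theorem 5.4.** *Under (5.1), $\liminf\mathcal P\ge\psi(\xi)$.*

*Proof.* Consider any $f\ge1$ plausible sets. Let their union have size $n'=xfm$, and let $r_u$ be the number of these sets containing $u$. For each integer $j\ge1$ we have $(r_u-j)(r_u-j-1)\ge0$. Summing over the union and using Lemma 5.3 gives
$$f^2s\ge\sum_ur_u(r_u-1)\ge2jfm-j(j+1)n'.$$
Multiply by $n'/(fm)^2$ and maximize over $j$. This gives $\Phi(x)\le sn'/m^2\le sk/m$, and hence $x\ge\psi(sk/m)$.

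By Hall's theorem, we can therefore choose pairwise disjoint subsets of size $\lfloor m\,\psi(sk/m)\rfloor$, one inside each plausible set. The estimator makes this choice from $G$ alone. It returns the plausible set whose chosen subset contains the seed, if there is one.

By Lemma 5.2, it succeeds with probability at least $\psi(sk/m)-o(1)$. Since $sk/m\to\sigma\xi$, the result follows on letting $\sigma\downarrow1$. $\square$

## 6. Hiding Overlapping Clusters in a Random Cut

We build a graph $H$ with many overlapping clusters that play symmetric roles. We then show that the adversary can produce $H$ from any one of them.

Most boundary edges of that cluster can be found by assigning each outside vertex to a cluster that suits its random neighborhood. This fails for the rare vertices that need unusually many neighbors in one overlap. For those vertices, we choose the overlaps to suit the neighborhoods instead.

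### 6.1 A Symmetric Family of Clusters

Fix $x\in(\psi(\xi),1)$, so that $\sigma=\Phi(x)/\xi$ lies in $(0,1)$. Put
$$s=\frac{\sigma m\ln k}{\Gamma}\sim\frac{\Phi(x)m}{k},\qquad M=\lceil k/x\rceil,\qquad\ell=\lceil m^{2/3}\rceil,\qquad\eta=\frac1{\ln k}.$$
Set aside $M$ groups of $\ell$ *spare* vertices. The other $(1-o(1))n$ vertices are *core* vertices. Each core vertex $u$ has $r_u$ *slots*. Independently, each slot is blank with probability $\eta$ and otherwise receives a uniform label in $[M]$.

To fix the numbers $r_u$, deal slots to the core vertices in rotation until the expected number of vertices carrying a given label first reaches $m-\ell/2$. The mean of the $r_u$ then tends to $1/x$, and they differ by at most one. So $r_u\le r:=\lceil1/x\rceil+1$, and the mean of $r_u(r_u-1)$ tends to $\Phi(x)/x^2$. The expected number of vertices carrying two given labels is therefore
$$(1+o(1))\frac{n\Phi(x)}{x^2M^2}=(1+o(1))s.$$

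By Chernoff's inequality, whp every label is carried by between $m-\ell$ and $m$ vertices, and every pair of labels by $(1+o(1))s$ vertices. Call such a labeling *good*.

Let $C_i$ consist of the vertices carrying label $i$. If their number lies in $[m-\ell,m]$, complete $C_i$ to size $m$ with the first spare vertices of group $i$. Form $H$ by joining each pair that lies in a common cluster independently with probability $p$.

The solution $t>a$ of $\sigma I_a(t)=\Gamma$ now lies above $t_1$, so it satisfies $I_b(t)<2I_a(t)$. Increasing it slightly, we find constants $t/a>1$ and $\zeta\in(0,1/2)$ with
$$\sigma I_a(t)>\Gamma,\qquad\sigma\big(I_{(1-2\zeta)b}(t)-I_a(t)\big)<\Gamma.\tag{6.1}$$
Put $h=\lceil st/m\rceil$.

We next describe the edges leaving $C_1$. Condition on the set of vertices carrying label $1$ and on all their labels. Whp $|C_1|=m$ and every *cell* $S_i=C_1\cap C_i$, $i\ge2$, has size $(1+o(1))s$. We assume this from now on. Each vertex of $C_1$ lies in at most $r$ cells.

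The slots outside $C_1$ remain independent. Each is blank with probability at least $\eta$, and has any given label with probability at most $2/M$. For such a slot with label $i$, draw a $p$-random subset $B$ of $S_i$. For a blank slot, take both the cell and $B$ to be empty.

We generate the neighborhood in $C_1$ of an outside core vertex by starting from $R=\emptyset$ and applying
$$R\longmapsto(R\setminus S_i)\cup B\tag{6.2}$$
for each of its slots in turn. This produces a $p$-random subset of the union of its cells, as required. For each spare vertex of group $i\ge2$, also draw a $p$-random subset of $S_i$. It is used only if that vertex joins $C_i$.

Call a slot *heavy* if $|B|\ge h$, and *light* otherwise. For an outside core vertex $u$, let $D_u$ be the union of the sets $B$ of its heavy slots. For an outside spare vertex, let $D_u$ be the subset drawn for it, or $\emptyset$ in group $1$. The sets $D_u$ are independent. Let $F$ be the bipartite graph joining each $u\notin C_1$ to $D_u$.

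### 6.2 The Light Edges

**Lemma 6.1.** *One can construct a bipartite graph $Q_1$ between $C_1$ and $C_1^c$ such that $F\cup Q_1$ contains every edge of $H$ leaving $C_1$. Given $F$, the edges of $Q_1$ are independent, have probability $(1-\zeta)q$, and are independent of $H[C_1]$.*

*Proof.* Condition on which slots are heavy, on their labels and sets, and on the sets of the spare vertices. The light slots remain independent. By (5.2), each slot was light with probability at least $1/2$.

Fix a light slot and $z\in[(1-2\zeta)q,q]$. Let $R$ be an independent $z$-random subset of $C_1$, and let $R'$ be its image under (6.2). The law of $R'$ has a density with respect to the law of $R$, of the form
$$f(Y)=f_0+\sum_{i\ge2}f_i(Y\cap S_i).$$
Here $f_0\ge\eta$ is the probability that the slot is blank. Since $|B|<h$, we have
$$0\le f_i\le\frac4M\Big(\frac pz\Big)^h\Big(\frac{1-p}{1-z}\Big)^{|S_i|-h}\le k^{-1+\sigma(I_{mz}(t)-I_a(t))/\Gamma+o(1)}\le k^{-\Omega(1)}.$$
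The last step uses (6.1) and the fact that $I_y(t)$ decreases in $y$ for $y<t$.

Adding one vertex to $Y$ changes at most $r$ terms of $f(Y)$. So it multiplies $f(Y)$ by at most $1+rk^{-\Omega(1)}/\eta=1+o(1)$. Each vertex therefore belongs to $R'$ with probability at most $z'=(1+o(1))z$, conditionally on all the others. By exposing the vertices one at a time, we can enlarge $R'$ to a $z'$-random set.

For an outside vertex $u$, start with a $(1-2\zeta)q$-random set. Apply (6.2), followed by this enlargement, for each of its light slots in order. There are at most $r$ of them, so we may finally enlarge the result to a $(1-\zeta)q$-random set. Take this as the neighborhood of $u$ in $Q_1$, using independent randomness for different $u$.

Let $w\in C_1\setminus D_u$ be a neighbor of $u$ in $H$. The last slot of $u$ whose cell contains $w$ has $w\in B$, so it is light. That slot inserts $w$, and no later step removes it. Hence $uw\in Q_1$. $\square$

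### 6.3 The Heavy Edges

Put $\Delta=a/\sqrt{\ln a}$.

**Lemma 6.2.** *There is a constant $l_0$ such that whp:*

1. *$F$ has $o(m)$ edges and maximum degree at most $\Delta$;*
2. *every component of $F$ has at most $a^4$ vertices;*
3. *$F$ has at most $a^3$ cycles, all of length at most $2l_0$, and no component contains two of them.*

*Proof.* We first show that for some constant $\delta>0$ and every $w\in C_1$,
$$\sum_{u\notin C_1}\mathbb E\big[|D_u|\,\mathbf 1\{w\in D_u\}\big]\le\rho:=k^{-\delta}.\tag{6.3}$$
The cell of a given slot contains $w$ with probability at most $2r/M$. Given that cell and $|B|$, we have $w\in B$ with probability $|B|/|S_i|$. The sets of the other slots of the same vertex are independent of this one, and have expected total size $O(\ln k)$.

By the weighted form of (5.2), the core vertices therefore contribute at most
$$O\Big(\frac n{Ms}\Big)k^{-\sigma I_a(t)/\Gamma+o(1)}=k^{1-\sigma I_a(t)/\Gamma+o(1)}.$$
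The spare vertices contribute $O(\ell p\ln k)=m^{-1/3+o(1)}$. So (6.1) gives (6.3). We also note, by conditioning on the labels, that any $j$ specified edges all lie in $F$ with probability at most $(rp)^j$.

*Part 1.* The expected number of edges is at most $\rho m$. Every degree is bounded by a sum of independent Bernoulli variables with mean $O(\ln a)$, conditionally on its labels in the case of an outside vertex. It exceeds $\Delta$ with probability at most $(O(\ln a)/\Delta)^\Delta$. This is $o(1/n)$, because $a\ge\ln m$.

*Part 2.* Replace $D_u$ by $\emptyset$ whenever $|D_u|>\Delta$. Whp this changes nothing. Explore a component by repeatedly taking a discovered vertex $w\in C_1$ and revealing all sets $D_u$ that contain it.

During the first $K=\lceil a^3\rceil$ steps, an unrevealed set is conditioned only on avoiding at most $K$ given vertices. That event has probability at least $1-Krp\ge1/2$. So the number $Z$ of vertices of $C_1$ discovered in one step is bounded by a sum of conditionally independent variables in $[0,a]$, with total mean at most $2\rho$. Given the past,
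$$\mathbb Ee^{Z/a}\le e^{4\rho/a}\le e^{1/(2a)}.$$
The first $K$ steps thus discover at least $K$ vertices with probability at most $e^{-K/(2a)}=o(1/m)$. Hence whp every component has at most $K(1+\Delta)\le a^4$ vertices.

*Part 3.* Define a matrix on $C_1$ by $\Pi_{ww'}=\sum_u\mathbb P(w,w'\in D_u)$ for $w\ne w'$, and $\Pi_{ww}=0$. Its row sums are at most $\rho$, and its entries are at most $n(rp)^2$. The expected number of cycles of length $2l$ is at most
$$\operatorname{tr}\Pi^l\le mn(rp)^2\rho^{l-1}=r^2ka^2\rho^{l-1}.$$
Since $k=o(a)$ and $\rho=a^{-\Omega(1)}$, the sum over all $l$ is $o(a^3)$, and the sum over $l>l_0$ is $o(1)$ for a suitable constant $l_0$.

Suppose that two cycles of length at most $2l_0$ lie in one component. If their distance is at most $3$, then $F$ has a subgraph of bounded size with more edges than vertices. As $np=m^{o(1)}$, the expected number of such subgraphs is at most $m^{-1+o(1)}$.

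Otherwise, take a shortest path between the cycles, and remove at most one edge at each end so that both ends lie in $C_1$. This leaves a path of length $2l\ge2$ and two end pieces, each a cycle with at most one pendant edge. The expected number of end pieces at a given vertex is at most $m^{-1+o(1)}$. The three parts use disjoint sets of outside vertices, so they are independent. The expected number of these configurations is at most $\sum_lm\rho^l\,m^{-2+o(1)}=o(1)$. $\square$

**Lemma 6.3.** *Fix a graph $F$ with the properties in Lemma 6.2. Let $Q_2$ be a bipartite graph between $C_1$ and $C_1^c$ with independent edges of probability $\zeta q$. Whp there is a permutation $\chi$ of $V$ with $\chi C_1=C_1$ and $\chi F\subseteq Q_2$.*

*Proof.* Reserve $\lfloor m/2\rfloor$ vertices on each side, and call the others *free*.

For $2\le l\le l_0$, the expected number of $2l$-cycles of $Q_2$ on reserved vertices is $\Theta(a^{2l})$. Two distinct cycles that meet form a graph with more edges than vertices, so the expected number of such pairs is $o(1)$. Each cycle count therefore has variance at most its mean plus $o(1)$. By Chebyshev's inequality, whp there are at least $a^3$ cycles of each of these lengths, all disjoint. Map the cycles of $F$ to them, respecting the two sides.

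Next embed the components one at a time, working outward from the cycle if there is one. For a tree component, place a root at any free vertex on the correct side. To process a placed vertex, expose its pairs with the free vertices on the other side, and place its children at neighbors found there. Placed vertices cease to be free, so no pair is exposed twice.

While each side has at least $m/4$ free vertices, a processed vertex has on average at least $\zeta b/4\gg\Delta$ free neighbors. An attempt to embed a component then fails with conditional probability at most $a^4e^{-\Omega(a)}$. Whp all components with a cycle, of which there are at most $a^3$, succeed at the first attempt.

If a tree component fails, discard the vertices used and start it again. Each tree needs at most two attempts on average. The expected number of vertices used is thus $o(m)$, so whp each side keeps $m/4$ free vertices throughout. Finally, extend the embedding arbitrarily to the isolated vertices of $F$, respecting the sides. $\square$

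### 6.4 The Adversary

**Theorem 6.4.** *Under (5.1), $\limsup\mathcal P\le\psi(\xi)$.*

*Proof.* Let $\varphi$ be a uniform permutation of $V$, independent of $H$ and the labeling. Give an estimator the graph $\varphi H$ and a uniform seed in $\varphi C_i$. Let $\alpha$ be the probability that the labeling is good and the estimator returns $\varphi C_i$. By symmetry, $\alpha$ does not depend on $i$.

Once the graph and the estimator's coins are fixed, each of the $n$ possible seeds produces one answer. In a good labeling the clusters are distinct and have size $m$. Therefore $M\alpha\le n/m$, and so $\alpha\le x$.

It remains to realize $(\varphi H,\varphi C_1)$ in the model, outside an event of probability $o(1)$. Condition on $C_1$ and its cells as in §6.1. Construct $Q_1$ by Lemma 6.1, and draw $Q_2$ independently. Choose $\chi$ as in Lemma 6.3 as a function of $(F,Q_2)$, taking the identity if no such permutation exists.

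Given $(F,Q_2)$, the graphs $\chi H[C_1]$ and $\chi Q_1$ are independent and keep their product laws. Consequently
$$\chi H[C_1]\ \cup\ \chi Q_1\ \cup\ Q_2$$
has independent edges, with probability $p$ inside $C_1$ and at most $q$ across the cut. Add independent edges to raise the latter probability to $q$, and call the result $G^1$. By Lemmas 6.1–6.3, whp $\chi H$ agrees with $G^1$ inside $C_1$ and is contained in $G^1$ across the cut.

Apply an independent uniform permutation $\varphi_0$, and put $\varphi=\varphi_0\chi$. Then $\varphi$ is uniform and independent of $H$ and the labeling. The set $C=\varphi C_1$ is uniform, and given $C$, the graph $G^0=\varphi_0G^1$ has the law in Definition 3.1. On the exceptional event that $C_1$ or its cells have the wrong size, draw $(C,G^0)$ afresh.

The adversary samples $\varphi H$ from its conditional law given $(C,G^0)$. It outputs this graph if that is legal, and $G^0$ otherwise. Against this adversary and a uniform $C$, every estimator succeeds with probability at most $x+o(1)$. Now let $x\downarrow\psi(\xi)$. $\square$

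## 7. The Optimal Success Probability for Graphs from $\mathcal S(n,m,p,q)$

We now obtain the second main result.

**Theorem 7.1.** *Fix the ratio $p/q>1$ and $\epsilon\in(0,1)$. Let $m\to\infty$ with $1\le a=m^{o(1)}$ and $n\ge2m$.*

1. *If $\Lambda\le(1-\epsilon)\ln m$, then $\mathcal P\to0$.*
2. *If $\Lambda\ge(1+\epsilon)\ln m$ and $k\ln k/\Gamma\to\xi\in[0,\infty]$, then $\mathcal P\to\psi(\xi)$.*

*Proof.* For $0<\xi<\infty$, part 2 follows from Theorems 5.4 and 6.4. The cases $\xi=0$ and $\xi=\infty$ follow because $\mathcal P$ is nonincreasing in $n$ and $\psi$ is continuous.

Part 1 uses the standard swapping argument, as in [13]. Let $C$ be uniform, and let the adversary fill $C^c$ with independent edges of probability $q$. Given $(G,v)$, the posterior probability of an $m$-set containing $v$ is an increasing function of the number of edges it spans.

Put $j=\lfloor t_0\rfloor$, and choose $C_0\subset C$ of size $\lceil m^{1-\epsilon/4}\rceil$ independently of the edges. Here $a=O(\ln m)$. By Stirling's formula, both
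$$\mathbb P(\mathrm{Bin}(m-|C_0|,p)=j)\qquad\text{and}\qquad\mathbb P(\mathrm{Bin}(m,q)=j+1)$$
equal $e^{-\Lambda+o(\ln m)}$, which is at least $m^{-1+\epsilon/2}$.

By independence, whp some vertex of $C_0$ has exactly $j$ neighbors in $C\setminus C_0$. Let $w$ be the first such vertex. Whp it is not the seed, and it has no neighbor in $C_0$, since $|C_0|p\to0$. Also, whp at least $m^{\epsilon/4}$ outside vertices $u$ have exactly $j+1$ neighbors in $C$.

Each set $(C\setminus\{w\})\cup\{u\}$ then contains $v$ and spans at least as many edges as $C$. So whp the posterior probability of $C$ is at most $m^{-\epsilon/4}$. Every estimator therefore succeeds with probability at most $m^{-\epsilon/4}+o(1)$. $\square$

**Remark 7.2.** Suppose that $a/\ln m$ and $b/\ln m$ are constants, with $\Lambda\ne\ln m$. Passing to subsequences in Theorem 7.1 shows that $\mathcal P\to1$ if and only if
$$\Lambda>\ln m\qquad\text{and}\qquad k=o\Big(\frac{\ln m}{\ln\ln m}\Big).$$
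The second obstruction is absent from the SBM, where recovery remains possible for all $k=o(\ln m)$ [3].

**Remark 7.3.** If only typical degrees into an overlap mattered, the exponent would be the divergence $I_b(a)$. The true exponent is strictly larger, because $\Gamma=I_b(t_1)-I_a(t_1)$ and $I_b-I_a$ is increasing. A Taylor expansion gives $\Gamma/I_b(a)\to3+2\sqrt2$ as $p/q\to1$.

## 8. Computational Complexity and Extensions

### 8.1 Computational Complexity

We take $p,q,\gamma$ to be rational. The proofs in §3.4 and §4 are unchanged if $t_0$ is replaced by a rational number in $[t_0,t_0+1]$.

1. In its off-diagonal coordinates, the feasible set of (4.1) contains a ball of constant radius around $(I+J)/2$ and lies in a ball of radius $n$. The ellipsoid method [9] therefore finds a feasible point within $1$ of the optimum in polynomial time.
2. Filtering has at most $n$ rounds. Each round tests whether $L_U-(t_0+\gamma a)(I-J/|U|)$ is positive semidefinite. If it is not, Gaussian elimination supplies a violating vector, which we project orthogonally to $\mathbf 1$.
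3. Growing takes $O(n+|E|)$ operations, using one counter per vertex.

So Algorithm 1 runs in polynomial time. We do not claim that it matches the $O(nm\ln n)$ operation count of SCP.

### 8.2 Extensions

1. For fixed $p/q$, Algorithm 1 is proved to work when $k=o(\sqrt a)$, while recovery is possible when $k=o(a/\ln a)$. The estimator of §5 is an exhaustive search. By Theorem 4.2, an efficient almost exact algorithm anywhere in this gap would give an efficient exact one.
2. In the SBM itself, the other clusters carry useful information. By (3.1), the signal required there is smaller than ours by a factor of at most two. Theorem 7.1 shows that this gain is lost once the rest of the graph is unspecified.
3. The adversary of §6 deletes edges leaving $C$. We therefore do not settle the conjectures of [21, 22], which are posed without such deletions. Theorems 4.3 and 5.4, and part 1 of Theorem 7.1, hold whether or not deletions are allowed.
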